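\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\conv}{\mathop{\mathbb{CH}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\opt}{\mathrm{opt}}

\title{The polytope of unsatisfiable 2SAT formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the convex hull of all unsatisfiable 2SAT formulas on $n$ variables has extension complexity $\Theta(n^5)$, whereas for the satisfiable formulas it is exponential. We also determine, for every fixed $\rho$, the size of the smallest linear relaxation that approximates this polytope within a factor $\rho$. It is $\Theta(n^5)$ for $\rho<5/4$, $\Theta(n^4)$ for $5/4\le\rho<2$, and $\Theta(n^3)$ for $\rho\ge2$. The formulations attaining these bounds are explicit and use multicommodity flows. The corresponding polytope for the stable matching problem has no formulation of polynomial size.
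\end{abstract}

\section{Introduction}

Fix $n\ge2$ boolean variables and their $2n$ literals. A \emph{clause} is a disjunction $u\vee v$ of literals with $v\ne\bar u$. We allow the unit clause $u\vee u$, so there are $N=2n^2$ clauses. A 2SAT \emph{formula} $\phi$ is a set of clauses, and $y^\phi\in\{0,1\}^N$ is its characteristic vector. Aspvall et al.~\cite{APT} decide satisfiability in linear time by looking for a pair of implication paths, from some literal to its negation and back. Finding a \emph{smallest} unsatisfiable subformula is more delicate, since the two paths can share clauses. Buresh-Oppenheim and Mitchell~\cite{BM} solved this problem in polynomial time by dynamic programming. This paper is about the associated polytope
\[
U_n=\conv\{y^\phi:\phi\text{ is unsatisfiable}\}.
\]

The \emph{extension complexity} $\xc(K)$ of a polyhedron $K$ is the least number of inequalities in a linear system whose solution set projects onto $K$. For clause weights $w\in\RR_+^N$ let $\opt(w)$ be the least weight of an unsatisfiable formula. Given $\rho\ge1$, we call $K\subseteq\RR^N$ a \emph{$\rho$-relaxation} if (a) $U_n\subseteq K$, and (b) $w^Ty\ge\opt(w)/\rho$ for all $y\in K$ and $w\in\RR_+^N$. Let $\xc_\rho(n)$ be the least extension complexity of a $\rho$-relaxation.

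Avis and Tiwary~\cite{AT} showed that the convex hull $Q_n$ of the satisfiable formulas, taken with their satisfying assignments, has superpolynomial extension complexity. They then gave a multicommodity flow LP of size $O(n^3)$ that decides 2SAT by finding the two paths, improving on the size $O(n^4\log n)$ obtained from the general method of~\cite{ABTW}. Their LP does not project onto $Q_n$. One may ask whether it is necessary to give up natural polytopes, or whether it is enough to pass to the \emph{unsatisfiable} formulas. We show that it is enough, and we find the exact cost: $\xc(U_n)=\Theta(n^5)$, and for every fixed $\rho$,
\begin{equation}\label{main}
\xc_\rho(n)=\begin{cases}
\Theta(n^5)&\text{if }1\le\rho<5/4,\\
\Theta(n^4)&\text{if }5/4\le\rho<2,\\
\Theta(n^3)&\text{if }\rho\ge2.
\end{cases}
\end{equation}
The last line is attained by routing the two paths used in~\cite{AT}. So no relaxation of size $o(n^4)$ achieves a better constant factor than those paths do. The lower bounds assume nothing about symmetry or the size of the coefficients.

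We know of no earlier bounds stated for $U_n$. Some polynomial upper bound could be expected from~\cite{BM}, since dynamic programs often give extended formulations~\cite{MRC}. The main content of~\eqref{main} lies in the matching exponents and the two thresholds. Tiwary~\cite{Ti} had shown, by a different example, that the convex hulls of a language and of its complement can have very different extension complexity. Our upper bounds rest on the known structure of minimally unsatisfiable 2SAT formulas, which were classified by Abbasizanjani and Kullmann~\cite{AK}; see~\cite{KC} for recent algorithmic work. Our lower bounds adapt the method of Chan et al.~\cite{CLRS}.

Section~\ref{upper} gives the formulations and Section~\ref{lower} shows that they are optimal. In Section~\ref{stable} we turn to stable matchings and list some open problems.

\section{Unsatisfiable formulas}\label{upper}

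We first note that on the satisfiable side it does not help to drop the assignments from $Q_n$.

\begin{pro}
The convex hull of the vectors $y^\phi$ of satisfiable formulas has extension complexity at least $1.5^n$.
\end{pro}
\begin{proof}
Every assignment $x$ satisfies exactly $n+3\binom n2$ clauses. The satisfiable formulas with this many clauses therefore span a face, with one vertex for each $x$. At that vertex the coordinate of $\bar x_i\vee\bar x_j$ is $1-x_ix_j$. So the face maps affinely onto the correlation polytope $\conv\{xx^T:x\in\{0,1\}^n\}$, whose extension complexity is at least $1.5^n$~\cite{KW}.
\end{proof}

The \emph{implication graph} of a formula has the literals as vertices, and arcs $\bar u\to v$ and $\bar v\to u$ for each clause $u\vee v$. A \emph{chain with ends $u,v$} is a sequence of clauses
\[
(u\vee z_1),\ (\bar z_1\vee z_2),\ \dots,\ (\bar z_{m-1}\vee v),
\]
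in other words a walk from $\bar u$ to $v$. It implies $u\vee v$. The empty sequence is a chain with ends $u,\bar u$ for any $u$. Given $w\in\RR^N_+$, let $d(u,v)$ be the least weight of a chain with ends $u,v$, counting clauses with multiplicity. Then
\begin{equation}\label{triangle}
d(u,v)=d(v,u),\qquad d(u,\bar u)=0,\qquad d(u,v)\le d(u,z)+d(\bar z,v).
\end{equation}

A \emph{ladder} with $k\ge1$ rungs is a sequence of literals $a_1,b_1,\dots,a_k,b_k$, called its \emph{terminals}. We extend the indices by the rule $(a_{i+k},b_{i+k})=(b_i,a_i)$. The ladder has $3k$ \emph{links}, namely the pairs
\[
(\bar a_i,\bar b_i)\quad\text{(the \emph{rungs})},\qquad (b_i,a_{i+1}),\ (a_i,b_{i+1})\quad\text{(the \emph{rails})},\qquad i=1,\dots,k.
\]
The order within a pair does not matter. Shifting all indices by one gives a ladder with the same links. If each link $(u,v)$ is read as $u\vee v$, then the links are contradictory, because they give
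\begin{equation}\label{walks}
\begin{aligned}
&a_1\Rightarrow\bar b_1\Rightarrow a_2\Rightarrow\bar b_2\Rightarrow\dots\Rightarrow a_{k+1}\Rightarrow\bar b_{k+1}=\bar a_1,\\
&\bar a_1\Rightarrow b_2\Rightarrow\bar a_2\Rightarrow\dots\Rightarrow\bar a_k\Rightarrow b_{k+1}=a_1.
\end{aligned}
\end{equation}
The \emph{cost} of a ladder is the sum of $d(u,v)$ over its links. Replacing each link by a cheapest chain shows that the cost is at least $\opt(w)$.

Conversely, every minimally unsatisfiable formula comes from a ladder. This is a form of the classification in~\cite{AK}, which is also obtained by eliminating literals that occur once. We include a proof of the form we need. A unit clause $u\vee u$ counts as two occurrences of $u$.

\begin{lem}\label{path}
Let $\phi$ be minimally unsatisfiable and let $x$ be a literal whose variable appears in $\phi$. Then the implication graph has a simple path from $\bar x$ to $x$, and no clause of such a path contains $\bar x$. Moreover $x$ occurs once or twice in $\phi$.
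\end{lem}
\begin{proof}
If $\bar x$ reaches both $z$ and $\bar z$, then by contraposition $z$ reaches $x$, and hence so does $\bar x$. Thus if there is no path from $\bar x$ to $x$, we can make all literals reachable from $\bar x$ true. This satisfies every clause that involves one of their variables. The other clauses form a proper subset of $\phi$ and can be satisfied too, a contradiction.

A clause containing $\bar x$ gives only arcs that enter $\bar x$ or leave $x$, so it is not on a simple path from $\bar x$ to $x$. A clause containing $x$ can give only the first or last arc of the path, and $x\vee x$ can only be the whole path. So $x$ occurs once or twice in the set $\pi_x$ of clauses of the path. Define $\pi_{\bar x}$ in the same way. Then $\pi_x\cup\pi_{\bar x}$ is unsatisfiable, hence equal to $\phi$, and $x$ does not occur in $\pi_{\bar x}$.
\end{proof}

\begin{lem}\label{ladder}
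For every minimally unsatisfiable formula $\phi$ there are a ladder with distinct terminals and, for each link, a chain with those ends, such that the chains together use each clause of $\phi$ exactly once and use no other clause.
\end{lem}
\begin{proof}
We use induction on the number $m$ of variables of $\phi$, and prove in addition that the rail chains are nonempty and that every literal occurring twice is a terminal. Note that each terminal then occurs twice at the ends of rail chains, and by Lemma~\ref{path} nowhere else.

Suppose first that every literal on these variables occurs twice, so that $\phi$ has $2m$ clauses. Fix $x$ and write $\phi=\pi_x\cup\pi_{\bar x}$ as above. The path of $\pi_x$ has no complementary pair of inner vertices. Otherwise it would force $x$ without its last arc, and we would get an unsatisfiable subformula in which $x$ occurs only once. So the path has at most $m$ arcs, and the same holds for $\pi_{\bar x}$. Hence both paths have exactly $m$ arcs and their $2m$ clauses are distinct. Write them as
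\[
\bar x=p_0\to p_1\to\dots\to p_m=x,\qquad x=q_0\to q_1\to\dots\to q_m=\bar x.
\]
The assignments satisfying $\pi_x$ are $\tau_1,\dots,\tau_m$, where $\tau_t$ makes $p_i$ true exactly when $i\ge t$. By minimality, each of the $m$ clauses of $\pi_{\bar x}$ is the only clause falsified by some $\tau_t$. This accounts for all the $\tau_t$, so each of these clauses is falsified by exactly one of them.

Let $T(u)=\{t:\tau_t\text{ makes }u\text{ true}\}$. We have shown that $|T(q_{j-1})\setminus T(q_j)|=1$ for every $j$. Since $|T(q_0)|=m$ and $T(q_m)=\emptyset$, the sets $T(q_j)$ are nested and $|T(q_j)|=m-j$. Now $T(p_i)=\{1,\dots,i\}$ and $T(\bar p_i)=\{i+1,\dots,m\}$. So either $q_j=p_{m-j}$ for all $j$, or $q_j=\bar p_j$ for all $j$. In both cases $\phi$ consists of the clauses $\bar p_{i-1}\vee p_i$ and $p_{i-1}\vee\bar p_i$ for $1\le i\le m$. Take $k=m$, $a_i=p_{i-1}$ and $b_i=\bar p_{i-1}$, with empty rung chains and one clause in each rail chain.

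Now suppose that some literal $\bar z$ occurs only once, in the clause $\bar z\vee p$. Delete this clause and replace $z$ by $p$ in the others. The resulting list $\phi'$ is unsatisfiable, since a satisfying assignment would extend to $\phi$ by setting $z=p$. It becomes satisfiable when any one member is removed. To see this, satisfy $\phi$ without the corresponding clause and then give $z$ the value of $p$. This can only change $z$ from false to true, and it falsifies no further clause. In particular $\phi'$ has no repeated clause and no tautology. It is therefore a minimally unsatisfiable formula, and we take its ladder and chains from the induction hypothesis.

If $z$ occurs once in $\phi$, say in $q\vee z$, replace the clause $q\vee p$ in its chain by $(q\vee z),(\bar z\vee p)$. If $z$ occurs twice, then these occurrences have become the two occurrences of $p$ in $\phi'$. So $p$ is a terminal and they are ends of rail chains. Change them back to $z$, let $z$ replace $p$ as a terminal, and attach the clause $\bar z\vee p$ at the end $\bar p$ of the corresponding rung chain. In both cases all the required properties hold for $\phi$.
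\end{proof}

It follows that $\opt(w)$ is the least cost of a ladder, and that it is attained by a ladder with $a_1\ne b_1$.

Our LPs have two parts. A unit flow chooses a ladder, and a multicommodity flow like that of~\cite{AT} routes its links. By a \emph{network} we mean a digraph with a source, a sink and arc set $E$, in which each arc carries a list of pairs of literals. Let $c_e(u,v)$ be the number of times that $(u,v)$ appears on the list of $e$. Consider the following system, in which $u,v,p,q$ are literals, $p\ne q$, and $f^u_{pq}$ is the flow on the arc $p\to q$ of a commodity originating at $\bar u$.
\begin{equation}\label{lp}
\begin{array}{rcll}
g&\text{is}&\text{a unit flow from the source to the sink},\\[3pt]
\displaystyle\sum_{p\ne v}\bigl(f^u_{pv}-f^u_{vp}\bigr)&=&\displaystyle\sum_{e\in E}c_e(u,v)\,g_e&\text{for all $u$ and all }v\ne\bar u,\\[3pt]
y_C&\ge&\displaystyle\sum_u\ \sum_{(p,q):\,\bar p\vee q=C}f^u_{pq}&\text{for all clauses }C,\\[3pt]
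f,\ g&\ge&0.
\end{array}
\end{equation}
It has $O(|E|+n^3)$ variables and constraints. Let $Y$ be its projection onto the $y$ variables. For fixed $g$ and $w\ge0$ it is optimal to send each commodity along shortest paths, as there are no capacities. Therefore $\min\{w^Ty:y\in Y\}$ is the length of a shortest source--sink walk, where the \emph{length} of an arc $e$ is $\sum_{u,v}c_e(u,v)d(u,v)$.

\begin{thm}\label{up}
We have $\xc(U_n)=O(n^5)$, $\xc_{5/4}(n)=O(n^4)$ and $\xc_2(n)=O(n^3)$.
\end{thm}
\begin{proof}
Let $U^+=U_n+\RR^N_+$. Suppose that for every $w\ge0$ the shortest source--sink walk of a network has length between $\opt(w)$ and $\rho\,\opt(w)$. The polyhedra $Y$ and $U^+$ are closed under increasing coordinates, so they are determined by their minima for nonnegative objectives. Hence $\rho U^+\subseteq Y\subseteq U^+$, and $\rho^{-1}Y$ is a $\rho$-relaxation. We give a network for each of $\rho=1,\,5/4,\,2$.

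\emph{Factor $1$.} We keep track of two literals at a time, much as in the token game of Feldman and Ruhl~\cite{FR}. Let $A$ be the digraph with nodes $[u,v]$ and $\langle u,v\rangle$ for all literals $u,v$, and with the $O(n^3)$ arcs
\[
[u,v]\to\langle u,u'\rangle\ \text{ carrying }(\bar u,\bar v),(v,u'),\qquad
\langle u,u'\rangle\to[u',v']\ \text{ carrying }(u,v').
\]
The two steps from $[a_i,b_i]$ to $[a_{i+1},b_{i+1}]$ carry exactly the three links with index $i$. For each ordered pair of literals $a\ne b$ take a separate copy of $A$, and in it join the source to $[a,b]$ and $[b,a]$ to the sink by arcs with empty lists. There are $O(n^5)$ arcs. The source--sink walks correspond to the ladders with $a_1\ne b_1$, and length equals cost. So $Y=U^+$.

Adding a clause preserves unsatisfiability. Hence $U_n$ is closed under setting a coordinate to $1$, and by convexity under raising a coordinate to any value up to $1$. It follows that $U_n=Y\cap[0,1]^N$.

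\emph{Factor $5/4$.} Keep only the $2n$ copies of $A$ with $b=\bar a$. For each ladder with at most two rungs, add a source--sink arc carrying its links. The rails of a ladder with three rungs form two triangles, $a_1b_2a_3$ and $b_1a_2b_3$. To include these ladders, add four layers of nodes indexed by triples of literals, and all arcs of the forms
\[
\text{source}\to(a_1,b_2,a_3)_0\to(b_1,b_2,a_3)_1\to(b_1,a_2,a_3)_2\to(b_1,a_2,b_3)_3\to\text{sink}.
\]
The first and last arcs carry the triangles, and the arc that replaces one terminal of rung $i$ by the other carries that rung. There are $O(n^4)$ arcs in all, and every source--sink walk carries the links of a ladder.

Take a ladder of cost $\opt(w)$. If $k\le3$, it is present in the network. If $k\ge4$, shift the indices so that the first rung is a cheapest one, and let $r=d(\bar a_1,\bar b_1)\le\opt(w)/4$. Replace the terminal $b_1$ by $\bar a_1$. The first rung now costs $0$, and by~\eqref{triangle} each of the two rails at this terminal costs at most $r$ more than before. The new ladder is present in the network and costs at most $\opt(w)+r\le\frac54\opt(w)$.

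\emph{Factor $2$.} For each literal $u$ take a source--sink arc carrying $(u,u)$ and $(\bar u,\bar u)$. Its length is at least $\opt(w)$. The two sequences in~\eqref{walks} together use each rail once and each rung twice. Applying~\eqref{triangle} to a cheapest ladder gives $d(a_1,a_1)+d(\bar a_1,\bar a_1)\le2\,\opt(w)$.
\end{proof}

Given a formula $\phi$, put weight $1$ on its clauses and $N+1$ on all others. The minimum over $U_n$ is at most $N$ if and only if $\phi$ is unsatisfiable. So the first formulation is a compact LP for 2SAT in the sense of~\cite{AT}. When $\phi$ is unsatisfiable, its value is the size of a smallest unsatisfiable subformula.

\section{Lower bounds}\label{lower}

We reduce each lower bound to a statement about one formula of constant size. Let $\theta$ be a formula without unit clauses on a set $V$ of variables, and let $D=\{0,1\}^q$ be a set of \emph{labels}. A \emph{local distribution of order} $s\ge2$ is a family of probability distributions $\mu_X$ on $D^X$, one for each $X\subseteq V$ with $|X|\le s$, such that $\mu_X$ is a marginal of $\mu_{X'}$ whenever $X\subseteq X'$. Labels $c,c'$ for distinct $u,v\in V$ are \emph{compatible} if $(c,c')$ has positive probability under $\mu_{\{u,v\}}$.

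The \emph{cover} $\theta^\mu$ is a formula on the variables $V\times D$. For each clause $C$ of $\theta$, on variables $u,v$, and each compatible pair $c,c'$, it contains the copy of $C$ obtained by renaming $u,v$ to $(u,c),(v,c')$. If the clauses of $\theta$ have weights, each copy has the weight of its original.

The next lemma uses the planting argument of Chan et al.~\cite{CLRS}. To avoid losing logarithmic factors, we bound the number of exceptional coordinates of each nonnegative factor in terms of its mean. Hypercontractivity is used in a related way in the near-cubic bound of Pelleriti and Pokutta for the spanning tree polytope, described in~\cite[Section~1.5]{PP}.

\begin{lem}\label{lift}
Fix an unsatisfiable formula $\theta$ without unit clauses, nonnegative weights on its clauses with sum $W$, a local distribution $\mu$ of order $s$, and numbers $\rho\ge1$ and $\gamma>\rho W$. If every unsatisfiable subformula of $\theta^\mu$ has weight at least $\gamma$, then $\xc_\rho(n)=\Omega(n^{s+1})$.
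\end{lem}
\begin{proof}
Let $h=|V|$, $m=\lfloor n/h\rfloor$ and $[m]=\{1,\dots,m\}$, and regard $V\times[m]$ as a subset of the $n$ variables. For $t\in[m]^V$ let $\theta_t$ be the copy of $\theta$ on the variables $(v,t_v)$. For $\xi\in D^{V\times[m]}$ define weights $w_\xi$ as follows. If the renaming $(v,i)\mapsto(v,\xi_{v,i})$ takes a clause to a clause of $\theta^\mu$, give it the weight of its image. Give every other clause weight $\gamma$. An unsatisfiable formula either contains a clause of the second kind, or maps onto an unsatisfiable subformula of $\theta^\mu$ of no larger weight. So $\opt(w_\xi)\ge\gamma$.

Write $\xi_t=(\xi_{v,t_v})_{v\in V}\in D^V$. Then
\[
w_\xi^Ty^{\theta_t}-\gamma/\rho=F(\xi_t),
\]
where $F:D^V\to\RR_+$ does not depend on $n$. Apart from the constant $-\gamma/\rho$, it has one term for each clause of $\theta$. That term is the weight of the clause if the two labels are compatible, and $\gamma$ otherwise.

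Take a system with $r$ inequalities that projects onto a $\rho$-relaxation. It implies $w_\xi^Ty\ge\gamma/\rho$. By Farkas' lemma, on the solution set the slack of this inequality is a nonnegative combination of the $r$ slacks and the constant $1$. Evaluating at a preimage of each $y^{\theta_t}$ gives, as in~\cite{Ya},
\begin{equation}\label{factor}
F(\xi_t)=\sum_{j=0}^r\lambda_j(t)\,g_j(\xi),\qquad\lambda_j,\,g_j\ge0.
\end{equation}
Discard the terms with $g_j=0$ and scale the others so that $\max g_j=1$. Then $\lambda_j\le B$, where $B=\max F$.

Expectations below are over uniform distributions unless indicated. We use the Fourier expansion on the boolean cube, with characters $\chi_S$ indexed by sets $S$ of bits. Define $\Delta:D^V\to\RR$ by $\hat\Delta(S)=\EE_{\mu_X}\chi_S$ if $S$ lies within the labels of a set $X$ with $|X|\le s$, and $\hat\Delta(S)=0$ otherwise. This does not depend on the choice of $X$. Then $\EE[\Delta G]=\EE_{\mu_X}G$ for every function $G$ that depends only on the labels of such a set $X$. In particular
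\[
\EE[\Delta F]=W-\gamma/\rho=:-\eta<0.
\]
Let $\ell=qh$, $M=\max|\Delta|$ and $\sigma=1/(2s+2)$, and choose $\delta>0$ with $2^\ell MB\delta\le\eta/2$. None of these depends on $n$.

Fix a term of~\eqref{factor}, and write $g=g_j$ and $\alpha=\EE g\in(0,1]$. The hypercontractive inequality~\cite[Chapter~9]{OD} is the first step in
\[
\sum_S\sigma^{|S|}\hat g(S)^2\le\bigl(\EE\,g^{1+\sigma}\bigr)^{2/(1+\sigma)}\le\alpha^{2/(1+\sigma)}\le\alpha^{2-2\sigma}.
\]
So at most $\delta^{-2}\sigma^{-\ell}\alpha^{-2\sigma}$ sets $S$ satisfy both $|S|\le\ell$ and $|\hat g(S)|>\delta\alpha$. Let $J\subseteq V\times[m]$ consist of the variables whose label has a bit in one of these sets. Then $|J|\le\kappa\alpha^{-1/(s+1)}$, where $\kappa=\ell\delta^{-2}\sigma^{-\ell}$. Let $X_t=\{v:(v,t_v)\in J\}$.

Suppose that $|X_t|\le s$. Let $G:D^V\to\RR_+$ be the conditional expectation of $g$ given $\xi_t$, and let $G'$ be its conditional expectation given only the labels of $X_t$. The Fourier expansion of $G-G'$ has at most $2^\ell$ terms. Each coefficient is some $\hat g(S)$, where $|S|\le\ell$ and $S$ contains a bit of a variable outside $J$. So $|G-G'|\le2^\ell\delta\alpha$ everywhere. Also $\EE[\Delta G']=\EE_{\mu_{X_t}}G'\ge0$. Therefore
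\[
\EE_\xi[\Delta(\xi_t)g(\xi)]=\EE[\Delta G]\ge-2^\ell M\delta\alpha.
\]
For all other $t$ the left side is at least $-M\alpha$. Since the coordinates of $t$ are independent, these $t$ have probability at most $2^h(|J|/m)^{s+1}\le2^h\kappa^{s+1}\alpha^{-1}m^{-s-1}$. Combining the two cases,
\[
\EE_{t,\xi}[\Delta(\xi_t)\lambda_j(t)g_j(\xi)]\ge-2^\ell M\delta\;\EE_{t,\xi}[\lambda_j(t)g_j(\xi)]-BM2^h\kappa^{s+1}m^{-s-1}.
\]
Summing over $j$ and using $\EE F\le B$ gives $-\eta\ge-\eta/2-(r+1)BM2^h\kappa^{s+1}m^{-s-1}$. So $r=\Omega(m^{s+1})$.
\end{proof}

We obtain local distributions from Tseitin's parity equations. This use of treewidth is standard, see for example~\cite{ABD}.

\begin{lem}\label{parity}
Let $H$ be a connected regular graph of treewidth at least $s\ge2$. There is a local distribution of order $s$ on its vertices such that no labelling of the vertices is compatible along every edge.
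\end{lem}
\begin{proof}
By a theorem of Seymour and Thomas~\cite{ST}, we can choose for each set $X$ of at most $s$ vertices a component $\beta(X)$ of $H-X$, in such a way that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$. Choose bits $\epsilon_v$ with odd sum and consider the equations $\sum_{e\ni v}z_e=\epsilon_v$ over $\mathbb F_2$, one for each vertex. Their sum is $0=1$, so they have no solution. For a vertex $o$, let $Z_o$ be the set of $z$ that violate the equation at $o$ and no other. It is nonempty because $H$ is connected. Flipping $z$ along a path from $o$ to $o'$ is a bijection from $Z_o$ to $Z_{o'}$.

To sample from $\mu_X$, take $o\in\beta(X)$, choose $z\in Z_o$ uniformly, and label each $v\in X$ by $(z_e)_{e\ni v}$. The choice of $o$ does not matter, since a path in $\beta(X)$ has no edge that meets $X$. For $X\subseteq X'$ we can use the same $o$ for both sets, so the marginals agree. In a labelling that is compatible along every edge, each label satisfies the equation of its vertex, and adjacent labels agree on their common edge. This would solve all the equations.
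\end{proof}

\begin{thm}\label{down}
For fixed $\rho\ge1$ we have $\xc_\rho(n)=\Omega(n^3)$. If $\rho<2$ then $\xc_\rho(n)=\Omega(n^4)$, and if $\rho<5/4$ then $\xc_\rho(n)=\Omega(n^5)$.
\end{thm}
\begin{proof}
For the first bound let $\theta$ consist of the six clauses expressing $x_1\Leftrightarrow x_2\Leftrightarrow x_3\Leftrightarrow\bar x_1$, all of weight $0$. Let $D=\{0,1\}$, and let $\mu_{\{u,v\}}$ be uniform on the two assignments that satisfy the clauses on $u,v$. The marginals on single variables are uniform, so this is a local distribution of order $2$. The cover is satisfied by giving $(v,c)$ the value $c$. So Lemma~\ref{lift} applies with $\gamma=1$.

For the other two bounds let $k\ge3$, and let $\Lambda_k$ be the formula whose clauses are the links of a ladder whose terminals are $2k$ distinct unnegated variables. Give the rungs weight $1$ and the rails weight $0$, so that $W=k$. Making just $a_1,\dots,a_k$ true falsifies only the rail $b_k\vee b_1$. Making $b_1$ true as well falsifies only the first rung. Shifts of the indices act transitively on the rails and on the rungs, so $\Lambda_k$ is minimally unsatisfiable.

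Let $\psi$ be a minimally unsatisfiable subformula of a cover of $\Lambda_k$. Forgetting the labels maps $\psi$ onto an unsatisfiable subformula of $\Lambda_k$, so $\psi$ contains a copy of every clause. We say that $a_i,b_i$ and their copies lie in \emph{level} $i$, taken modulo $k$. A level is \emph{single} if $\psi$ contains exactly one copy of its rung. By Lemma~\ref{path} every variable of $\psi$ occurs negated, and hence lies in a rung of $\psi$. So in a single level $\psi$ has exactly one copy of $a_i$ and one of $b_i$.

\emph{The case $\rho<5/4$.} Take $k=4$. Viewed as edges, the rails form the cycle $a_1b_2a_3b_4b_1a_2b_3a_4$ and the rungs join opposite vertices. This is the Wagner graph, which has treewidth $4$~\cite{APC}. Take $\mu$ of order $4$ from Lemma~\ref{parity}. If all four levels of $\psi$ were single, then $\psi$ would give a labelling compatible along every edge. So $\psi$ has weight at least $5$, and Lemma~\ref{lift} applies with $\gamma=5>4\rho$.

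\emph{The case $\rho<2$.} Choose $k$ with $2k-2>\rho k$. Let $\nu$ be the local distribution of order $3$ that Lemma~\ref{parity} gives for the complete graph on $\{1,2,3,4\}$. For each pair $1\le i<j<k$, divide the variables of $\Lambda_k$ into four classes:
\[
1:\ a_i,\qquad 2:\ b_i,\qquad 3:\ \text{levels }i+1,\dots,j,\qquad 4:\ \text{levels }j+1,\dots,i+k-1.
\]
A label will have one component for each pair $(i,j)$. To sample from $\mu_X$, where $|X|\le3$, do the following independently for each pair. Use $\nu$ to label the classes that meet $X$, and give each variable of $X$ the label of its class as its $(i,j)$ component. This is a local distribution of order $3$. In any clause of the cover, the $(i,j)$ components of the two variables are equal if the variables lie in the same class, and compatible under $\nu$ otherwise.

We claim that $\psi$ has at most two single levels. Suppose that levels $i<j<l$ in $\{1,\dots,k\}$ are single, and look only at $(i,j)$ components. Let $c_1,c_2$ be those of the copies of $a_i,b_i$ in $\psi$. The two variables of $\psi$ in level $j$ are joined by a rung, so they have a common component $c_3$. Likewise those in level $l$ have a common component $c_4$. The rung in level $i$ shows that $c_1$ and $c_2$ are compatible.

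Let $x$ be either variable of $\psi$ in level $i$. By Lemma~\ref{path}, $\psi$ contains a chain with ends $x,x$ in which $\bar x$ does not occur. Rails have only positive literals and rungs only negative ones. So the chain alternates between rails and rungs, beginning and ending with a rail. It does not use the rung in level $i$, which contains $\bar x$. Removing its first and last clauses therefore leaves a walk of odd length that avoids level $i$, where we again view clauses as edges between variables.

Without level $i$ the graph of $\Lambda_k$ is bipartite, with sides $\{a_{i+1},\dots,a_{i+k-1}\}$ and $\{b_{i+1},\dots,b_{i+k-1}\}$. So the two ends of the walk are copies of different variables. Both are joined to $x$ by rails. Hence one lies in level $i+1$ and the other in level $i+k-1$, and we traverse the walk in this order. Each step changes the level by at most one.

Up to its first visit to level $j$ the walk stays in class $3$, so its first vertex has component $c_3$. After its last visit to level $j$ it stays in class $4$ and visits level $l$, so all vertices of this final part have component $c_4$. The step into the final part shows that $c_3$ and $c_4$ are compatible. The two rails at $x$ show that the component of $x$ is compatible with both $c_3$ and $c_4$. This holds for both choices of $x$, so $c_1,\dots,c_4$ are pairwise compatible. That contradicts the choice of $\nu$ and proves the claim.

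Thus $\psi$ has weight at least $2k-2$, and Lemma~\ref{lift} applies with $s=3$ and $\gamma=2k-2$.
\end{proof}

Since $U_n$ is itself a $1$-relaxation, Theorems~\ref{up} and~\ref{down} give $\xc(U_n)=\Theta(n^5)$ and~\eqref{main}. The same bounds hold if unit clauses are excluded. For the upper bounds, set their coordinates to zero in the inclusions $\rho U^+\subseteq Y\subseteq U^+$. The formulas $\theta_t$ in the lower bounds have no unit clauses.

\section{Stable matchings and open problems}\label{stable}

Avis and Tiwary~\cite{AT} draw a parallel between 2SAT and the stable matching problem. Here each of $2n$ people ranks all the others. A perfect matching is \emph{stable} if it has no \emph{blocking pair}, that is, no two people who prefer each other to their partners. They encode an instance $\psi$ by a vector $y^\psi$ made up of one permutation matrix for each person, and show that the analogue of $Q_n$ has superpolynomial extension complexity. The analogue of $U_n$ is
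\[
T_{2n}=\conv\{y^\psi:\psi\text{ has no stable matching}\}.
\]
For this polytope the parallel fails.

\begin{pro}
For every graph $G$ on $n-2$ vertices, none of them isolated, a face of $T_{2n}$ maps affinely onto the independent set polytope of $G$.
\end{pro}
\begin{proof}
Let $G$ have vertex set $[m]$, where $m=n-2$. The people are $u_i,v_i$ for $i\in[m]$, and $t_1,\dots,t_4$. Let $L_i$ list the people $u_j$ with $j$ adjacent to $i$, in increasing order of $j$. For $S\subseteq[m]$ define an instance $\psi_S$ whose rankings begin with the following \emph{short lists}:
\[
\begin{array}{lll}
u_i:\ L_i,v_i\quad(i\in S),\qquad&u_i:\ v_i,L_i\quad(i\notin S),\qquad&v_i:\ u_i,t_1,\\
t_1:\ v_1,\dots,v_m,t_2,t_3,&t_2:\ t_3,t_1,&t_3:\ t_1,t_2.
\end{array}
\]
The short list of $t_4$ is empty. Everyone ranks the remaining people according to one fixed common order. Being on someone's short list is a symmetric relation.

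The two possible rankings of $u_i$ differ by a single cycle, so no third permutation matrix is supported in the union of their supports. Set to zero all coordinates that vanish on every $y^{\psi_S}$. This gives a face of $T_{2n}$ whose vertices are those $y^{\psi_S}$ for which $\psi_S$ has no stable matching. The coordinate saying that $u_i$ ranks $v_i$ first is $0$ if $i\in S$ and $1$ otherwise. It remains to show that $\psi_S$ has no stable matching exactly when $S$ is independent.

Let $S$ be independent and suppose there is a stable matching. For $i\notin S$ it pairs $u_i$ with $v_i$, as they rank each other first. For $i\in S$ everyone in $L_i$ is then taken, so it pairs $u_i$ with $v_i$ too. This leaves $t_1,\dots,t_4$, who form the example of Gale and Shapley~\cite{GS}. According as $t_4$ is paired with $t_1$, $t_2$ or $t_3$, the pair $t_3t_1$, $t_1t_2$ or $t_2t_3$ blocks.

Now suppose that $S$ contains an edge. Build a greedy matching of $G[S]$, scanning the edges in lexicographic order, and pair the corresponding people $u_i$. Pair every other $u_i$ with $v_i$. Pair $t_1$ with the free $v_i$ of least index, and $t_2$ with $t_3$. The people left over are $t_4$ and some of the $v_i$. Pair them consecutively in the common order.

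Consider adjacent $i$ and $j$ such that $u_i,u_j$ are not paired. If $i\notin S$ or $j\notin S$, one of the two people has a first choice. Otherwise the greedy matching contains an earlier edge at $i$ or at $j$, and that person prefers it. Each $u_i$ has $v_i$ or someone better. Each $v_i$ whom $t_1$ prefers to the partner of $t_1$ has a first choice, and $t_1$ prefers that partner to $t_2$ and $t_3$. So no pair from the short lists blocks. Any other blocking pair would consist of two leftover people, since everyone else has a partner from their short list. But the leftover people rank each other in the common order, so no two of them block.
\end{proof}

There are graphs on $m$ vertices whose independent set polytopes have extension complexity $2^{\Omega(m/\log m)}$~\cite{GJW}, and a recent preprint improves this to $2^{\Omega(m)}$~\cite[Main Theorem~4]{PP}. Isolated vertices can be avoided by adding one vertex adjacent to all others. So the same lower bounds hold for $T_{2n}$.

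Two questions about $U_n$ remain open. The first is the order of its semidefinite extension complexity, and the thresholds that replace $5/4$ and $2$ for semidefinite relaxations. The second concerns algorithms. Computing shortest paths in the first network of Theorem~\ref{up} finds an unsatisfiable formula of minimum weight with $O(n^5)$ additions and comparisons. Theorem~\ref{down} shows that no linear relaxation of size $o(n^5)$ solves this problem, but it leaves open whether some algorithm does so in time $O(n^{5-\varepsilon})$.

\end{document}
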